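# Quasi-Oracle Learning of Treatment Representations

Claude

*Autonomous unpublished manuscript*

## Abstract

We study conditional average treatment effects (CATEs) of structured treatments when the representations of covariates and treatments are both learned. Given overlap in the features, we propose the *calibrated Robinson decomposition*, an alternating procedure that (i) converges geometrically to the oracle regret from any initialization when its subproblems are solved globally, (ii) places no regularity condition on the conditional mean outcome, and (iii) asks only that the propensity features lie in a known class that is learnable faster than $n^{-1/4}$. Our bound also sharpens the fixed-basis theorem of Kaddour et al. (2021) under its own hypotheses. Two lower bounds show that our complexity condition is essentially necessary, and that black-box nuisance fits can be needed in exponential number.

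## 1 Introduction

Molecules, texts and images are treatments with far too many values to compare one at a time. Estimating their effects requires a representation that shares information between them. Kaddour et al. [1] model the effect as an inner product $g(X)^\top h(T)$ and remove confounding with two nuisance functions: the *mean outcome* $m(x)=\mathbb E[Y\mid x]$ and the *propensity features* $e^h(x)=\mathbb E[h(T)\mid x]$. They prove a quasi-oracle guarantee when both are estimated faster than $n^{-1/4}$.

That guarantee has two restrictions: (i) the features must be fixed and finite in number, and the analysis of learned representations is left open; (ii) the mean outcome must be estimated accurately, although it is often the most irregular function in the problem. The first restriction is substantial, because the nuisance function $e^h$ changes whenever $h$ does.

We remove both restrictions. Our contributions are:

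- **Calibrated Robinson decomposition:** A procedure that alternates between calibrating a baseline against candidate propensity features and fitting $g$, $h$ and the propensity features jointly by least squares.
- **Quasi-oracle guarantee for learned representations:** For any class of $N$ product effects of dimension $d$ with approximation error $\zeta$, the regret after $\log_2 n$ rounds is $O(\zeta^2+(\log N+dJ_n^2)/n)$. The complexity $J_n$ of the propensity class is bounded whenever that class is learnable at a rate $n^{-\kappa}$, $\kappa>1/4$, under all covariate laws. The baseline can be any bounded function.
- **Necessity of the complexity condition:** For every convex symmetric propensity class, regret $n^{-1+o(1)}$ is attainable uniformly if and only if $J_n=n^{o(1)}$.
- **An exponential lower bound for black-box fits:** If only the error rate of the nuisance regressions is known, then for any exponent $\kappa<1/2$ a quasi-oracle guarantee can require exponentially many regressions.

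## 2 Related Work

The guarantee of [1] extends that of the R-learner [2]. Foster and Syrgkanis [3] allow general target classes, but their nuisance function does not vary with the target, and their remainder is controlled by the errors of the nuisance estimates. Su et al. [4] study learned treatment embeddings. Their error expansion assumes that $\hat g$ and $\hat h$ are consistent and gives no rate for them.

Nearest to our technique is Gu [5], who builds on [6] to obtain optimal rates for the scalar coefficient of a partially linear model with general nuisance classes. Our Stage 1 adapts his cross-sample calibration of outcome values, which has precursors for sparse models in [7, 8]. We do not improve on [5] for a scalar target. Our contribution concerns a function-valued target in a non-convex class, where each candidate has its own propensity features. Appendix A discusses other related work.

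## 3 Preliminaries

### 3.1 Conditional Average Treatment Effects (CATEs)

We observe two independent samples $\mathcal D_1,\mathcal D_2$, each containing $n\ge2$ independent copies of $(X,T,Y)$, where
$$Y=q^*(X)+f^*(X,T)+\varepsilon,\qquad \mathbb E[\varepsilon\mid X,T]=0. \tag{1}$$
Under unconfoundedness and positivity, the CATE is $\tau(t',t,x)=f^*(x,t')-f^*(x,t)$. The *baseline* $q^*$ does not enter it.

We write $\mathbb P_1,\mathbb P_2$ for the sample averages and $\|\cdot\|$ for the population $L_2$ norm. For a function $f(x,t)$, let
$$Pf(x)=\mathbb E[f(x,T)\mid X=x],\qquad \tilde f=f-Pf.$$
The letters $C,c$ denote positive constants, absolute unless stated otherwise. Function classes are assumed pointwise separable, so that suprema are measurable.

### 3.2 Generalized Robinson Decomposition

Model (1) gives $Y-m=\tilde f^*+\varepsilon$. For a product effect $f=g^\top h$ we have $\tilde f=g^\top(h-e^h)$, which is the decomposition of [1, 9]. The *regret* is the excess risk of its squared loss:
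$$R(f)=\mathbb E(Y-m-\tilde f)^2-\mathbb E(Y-m-\tilde f^*)^2=\|\tilde f-\tilde f^*\|^2 .$$
It equals half the mean squared CATE error for two treatments drawn independently given $X$.

The theorem in [1, Section 4.2] takes $q^*=0$ and $f^*=\alpha^\top\Theta^*\beta$ for fixed finite bases $\alpha(x),\beta(t)$. It assumes boundedness, overlap, uniform consistency of $\hat e^h$, and $L_2$ errors $O(n^{-\kappa})$ with $\kappa>1/4$ for both nuisances. It concludes that $R=\tilde O(n^{-1/(1+p)})$ for every $p>0$. When $q^*=0$, direct regression is also available. We are mainly interested in an unrestricted $q^*$, where it is not.

## 4 The Calibrated Robinson Decomposition

### 4.1 Calibrating the Robinson Decomposition

We work with a finite class of effects, such as a net of a larger class or a pair of networks with finite-precision weights.

**Assumption 1** (Bounded effects). *$\mathcal F$ has $N$ elements, $|Y|\le1$, and $|f|\le1$ for $f\in\mathcal F\cup\{f^*\}$. Some $f_\circ\in\mathcal F$ satisfies $\|f_\circ-f^*\|\le\zeta$.*

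The standard regret bound for an oracle who knows $m$ and $P$ is of order $\zeta^2+\log(2N)/n$. This is our benchmark.

**Assumption 2** (Overlap). *For some $\omega\in(0,1]$, every difference $\Delta=f'-f$ of members of $\mathcal F$ satisfies $\|\tilde\Delta\|^2\ge\omega\|\Delta\|^2$.*

For each difference $\Delta$, the learner has a class $\mathcal E_\Delta$ of candidates for $P\Delta$. Section 4.3 builds these from a single model for propensity features. With independent random signs $\sigma_i$, let $\operatorname{Rad}(\mathcal E)=\mathbb E\sup_{e\in\mathcal E}|n^{-1}\sum_i\sigma_ie(X_i)|$.

**Assumption 3** (Propensity model). *There are $K\ge1$ and $\nu,b\ge0$ such that, for every difference $\Delta$:*

1. *$|e|\le K$ and $\|e\|\le K\|\Delta\|$ for all $e\in\mathcal E_\Delta$;*
2. *$\operatorname{Rad}(\mathcal E_\Delta)\le\nu\|\Delta\|$;*
3. *some $e_\Delta\in\mathcal E_\Delta$ satisfies $\|e_\Delta-P\Delta\|\le b\|\Delta\|$.*

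Suppose $f$ is our current estimate, and let $q_f=m-Pf$. Applying the Robinson decomposition to the remaining effect $\Delta^*=f^*-f$ gives
$$\boxed{\,Y-f-q_f=\Delta^*-P\Delta^*+\varepsilon.\,} \tag{2}$$
Now replace $q_f$ by another function $q$, with error $\rho=q_f-q$. For a candidate $f'=f+\Delta$ and $e\in\mathcal E_\Delta$, the squared loss is
$$\mathbb E(Y-q-f'+e)^2=\mathbb E\varepsilon^2+\|\rho\|^2+R(f')+\|e-P\Delta\|^2+2\,\mathbb E[\rho\,(e-P\Delta)] .$$
Only the last term can bias the minimizer. So $\rho$ may be large, provided it is nearly orthogonal to the candidate propensity features. We can enforce this up to an error proportional to $\|\Delta\|$. That error shrinks as $f$ improves, which is why we iterate.

### 4.2 Training Algorithm

Fix a confidence level $\eta\in(0,1)$, and set
$$\delta=\nu+\sqrt{\frac{\log(24N^2/\eta)}{n}},\qquad \lambda_\Delta=300K\delta\Big(\sqrt{\mathbb P_1\Delta^2}+\delta\Big).$$
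Start from any $f_0\in\mathcal F$. One round maps $f=f_k$ to $f_{k+1}$ in two stages.

**Stage 1:** Calibrate a vector $q\in\mathbb R^n$, with one entry for each point of $\mathcal D_2$. Start at $q=0$ and define
$$G(q,e)=\mathbb P_2[qe]-\mathbb P_1[(Y-f)e].$$
Search for $f'\in\mathcal F$ and $e\in\mathcal E_{f'-f}$ with $|G(q,e)|>2\lambda_{f'-f}$. If there is such a pair, project $q$ onto the slab $\{q:|G(q,e)|\le\lambda_{f'-f}\}$, clip its entries to $[-2,2]$, and search again. Stop when no pair is left, when a slab is empty, or after $n$ updates. Pairs are selected by a fixed measurable rule that uses only $f$, $\mathcal D_1$ and the covariates in $\mathcal D_2$.

**Stage 2:** Minimize
$$\mathbb P_2\big[(Y-q-f'+e)^2\big]\qquad\text{jointly over } f'\in\mathcal F,\ e\in\mathcal E_{f'-f}, \tag{3}$$
to within $\delta^2$. Let $f_{k+1}$ be the selected $f'$.

Every round reuses the same two samples. The representations and their propensity features are fitted on the same data, by the same loss.

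### 4.3 Quasi-oracle error bound

**Theorem 1.** *Suppose Assumptions 1–3 hold with $b\le c\,\omega$, and let $a=\|q^*\|$. With probability at least $1-\eta$, simultaneously for all initializations,*
$$\|f_k-f^*\|\le 2^{1-k}+\frac C\omega\,(\zeta+K\delta+ab)\qquad\text{for all }k\ge0,$$
$$R(f_k)\le\frac C\omega\,\big(\zeta^2+K^2\delta^2+a^2b^2\big)\qquad\text{for all }k\ge\log_2n .$$
(Proof in Appendix B.)

The algorithm does not use $a$, $b$ or $\zeta$. The baseline enters only through its product with the *approximation* error $b$ of the propensity model.

Preliminary nuisance estimates can be included by subtracting them from $Y$ and from each $f$. Doing so with $\mathcal E_\Delta=\{0\}$ recovers and sharpens the theorem of [1].

**Corollary 2** (Fixed bases). *Assume the fixed-basis model, boundedness, positivity and overlap in features of [1]. Let $\hat m,\hat e^h$ be fitted on an independent sample, with $L_2$ errors $O_P(a_m)$ and $O_P(a_e)$, where $a_e\to0$. Then the procedure attains*
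$$R=O_P\big(n^{-1}\log n+(a_m+a_e)^2a_e^2\big).$$
*Uniform consistency is not required.* (Proof in Appendix C.)

We now turn to learned representations. Let every $f\in\mathcal F$ have the form $g(x)^\top h(t)$, with $g,h$ taking values in $\mathbb R^d$. Fix a reference law $\mu$ on treatments that dominates the conditional laws of $T$. We take each $h$ to be square integrable and centered under $\mu$. Centering only moves a function of $x$ into the baseline.

Let $\mathcal V$ be the set of linear combinations $v$ of the coordinates of two such representations $h,h'$, normalized so that $\int v^2d\mu=1$.

**Assumption 4** (Propensity features). *There are $\omega_0>0$ and a known class $\mathcal M$ of functions bounded by $K_0$ such that, for every $v\in\mathcal V$, almost surely $\operatorname{Var}(v(T)\mid X)\ge\omega_0$ and $e^v=\mathbb E[v(T)\mid X]$ agrees with a member of $\mathcal M$.*

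We measure the size of $\mathcal M$ by the weighted Rademacher complexity
$$J_n=\sup_{x_1,\dots,x_n}\ \sup_{\sum_i w_i^2=1}\ \mathbb E\sup_{e\in\mathcal M}\Big|\sum_{i=1}^n\sigma_iw_ie(x_i)\Big| .$$

To construct $\mathcal E_\Delta$, write $\Delta(x,t)=\sum_ju_j(x)\phi_j(t)$, where the at most $2d$ functions $\phi_j$ form a $\mu$-orthonormal basis of the joint span of the two representations. Then $\mathcal E_\Delta$ consists of the functions
$$x\mapsto\sum_ju_j(x)e_j(x),\qquad e_j\in\mathcal M, \tag{4}$$
clipped to $[-K_0|u(x)|,\,K_0|u(x)|]$, where $|u|$ is the Euclidean norm.

**Theorem 3** (Learned representations). *Suppose Assumptions 1 and 4 hold. Run the algorithm with the classes (4), $K=\max\{1,2K_0,K_0\omega_0^{-1/2}\}$ and $\nu=2J_n\sqrt{2d/(n\omega_0)}$. For every baseline $q^*$, with probability at least $1-\eta$, all initializations and all $k\ge\log_2n$ satisfy*
$$\boxed{\,R(f_k)\le C(\omega_0,K_0)\left(\zeta^2+\frac{\log(2N/\eta)+dJ_n^2}{n}\right).}$$
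(Proof in Appendix C.)

To compare this with a rate condition, call $\mathcal M$ *learnable at rate $n^{-\kappa}$* if the following holds for some constant $A$. For every $n$ and every finitely supported covariate law, some estimator has expected squared $L_2$ error at most $An^{-2\kappa}$ for all $e\in\mathcal M$, given $n$ observations with responses in $\{\pm2K_0\}$ and regression function $e$.

**Proposition 4.** *If $\mathcal M$ is learnable at rate $n^{-\kappa}$, then $J_n=O(1)$ for $\kappa>1/4$, $J_n=O(\log n)$ for $\kappa=1/4$, and $J_n^2/n=O(n^{-2\kappa/(1-2\kappa)})$ for $0<\kappa<1/4$.* (Proof in Appendix C.)

### 4.4 Advantages of Calibration

The following consequences hold with $\omega_0$ and $K_0$ fixed.

1. **Learned features:** Suppose $g$ and $h$ are networks with $W$ bounded parameters, Lipschitz in those parameters, whose product can represent $f^*$. A $1/n$-net gives regret $O((d+W\log n)/n)$ whenever $\kappa>1/4$.
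2. **Infinite bases:** Suppose $f^*$ can be approximated to every accuracy $\zeta$ with $d+\log N=O(\zeta^{-2p})$. Then $\kappa>1/4$ gives the oracle rate $n^{-1/(1+p)}$. If $d$ is bounded, the slower rate $\kappa=1/(4+2p)$ suffices.
3. **No outcome model:** When $m$ cannot be estimated consistently, the usual product remainder is of order $n^{-2\kappa}$. Theorem 3 replaces it by $d/n$ for every $\kappa>1/4$.
4. **Large propensity models:** A ball of radius $r$ for a kernel bounded by one has $J_n\le r$, by Cauchy–Schwarz. Bias-free ReLU networks of depth $L$ on the unit ball, with product of Frobenius norms at most $r$, have $J_n\le r(1+\sqrt{2L\log2})$. This follows from [10, Theorem 1] after absorbing $|w_i|$ into $x_i$.
5. **No density estimation:** Suppose that for each $t$ the density $p(t\mid\cdot)$ with respect to $\mu$ belongs to $\mathcal M$. Since $\int|v|\,d\mu\le1$, every $e^v$ lies in the pointwise closed symmetric convex hull of $\mathcal M$, which has the same $J_n$. No regularity in $t$ is needed.

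## 5 Lower Bounds

### 5.1 The complexity of the propensity class

**Theorem 5.** *Let $\mathcal M$ be convex, symmetric and bounded by one, with $J_n\ge C\log^{3/2}n$. There are a covariate law and a class $\mathcal F$ with $N=2$ and $d=1$ for which the following holds. Every estimator satisfies*
$$\Pr\left(R(\hat f)\ge\frac{c\,J_n}{n\log^{3/2}n}\right)\ge\frac14$$
*under some law obeying Assumptions 1 and 4 with $\zeta=0$ and $\omega_0=15/16$.* (Proof in Appendix D.)

Together, Theorems 3 and 5 characterize when the rate in [1] survives an arbitrary baseline. For convex symmetric $\mathcal M$, regret $n^{-1+o(1)}$ is attainable uniformly over covariate laws and well-specified classes with $d+\log N=n^{o(1)}$ exactly when $J_n=n^{o(1)}$.

### 5.2 Black-box propensity features

Our algorithm optimizes over the propensity model itself. One might prefer to assume only an error rate for the nuisance regressions, as in [1], and refit them as $h$ changes. This can require exponentially many fits.

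Let treatments be strings $t\in\{\pm1\}^\ell$, such as the edge indicators of a graph, and let $\mu$ be uniform. Put $\chi_S(t)=\prod_{j\in S}t_j$ for the $N=2^\ell-1$ nonempty sets $S$. Let $X$ be uniform on $[0,1]$ and $Y\in\{\pm1\}$.

A *regression routine of accuracy $a$* accepts any label $\phi(x,t,y)$ with second moment at most one under the uniform law. It returns a function within $a$ of $\mathbb E[\phi\mid X]$ in $L_2$. Such labels include outcomes, normalized treatment features and normalized residuals.

**Theorem 6.** *Let $\ell\ge3$, $0<a\le1/2$ and $\mathcal F=\{a\chi_S/2:S\neq\emptyset\}$. Consider any algorithm that sees the data, has unlimited computation, and makes at most $a^2N/16$ adaptive calls to a regression routine. There are a law with $f^*\in\mathcal F$ and $1/2\le p(t\mid x)\le3/2$, and a routine of accuracy $a$, such that*
$$\Pr\big(R(\hat f)\ge a^2/16\big)\ge1/2 .$$
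(Proof in Appendix D.)

Take $a=n^{-\kappa}$ with $\kappa<1/2$, and $\ell\asymp n^{\theta}$ with $0<\theta<1-2\kappa$. The oracle regret is $O(\ell/n)=o(a^2)$, yet reaching it takes $\exp(\Omega(n^\theta))$ regressions.

Each law in the proof satisfies Assumption 4 for a class with $J_n\le1/2$. Given access to that class, Theorem 3 attains $O(\ell/n)$ with $O(n\log n)$ joint searches and $O(\log n)$ least-squares fits. The obstacle is therefore the restriction to black-box access.

## 6 Limitations, Future Work and Potential Negative Societal Impacts

**Limitations and future work.** We prove convergence of the outer iteration assuming that the search in Stage 1 is exact and that (3) is solved to accuracy $\delta^2$. Both problems can be non-convex, and we do not show that gradient descent solves them. The tolerances require bounds on the size of the propensity model. When $J_n$ grows polynomially, Theorems 3 and 5 leave a gap between $J_n$ and $J_n^2$. The logarithm in Corollary 2 comes from discretization, and standard finite-dimensional arguments remove it. We report no experiments.

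**Potential negative societal impacts.** Calibration does not correct for unobserved confounders. A small average regret can also conceal large errors for rare groups or rarely assigned treatments. Both points need checking before the estimates guide decisions.

## 7 Conclusion

This paper has two main results: (i) a quasi-oracle guarantee for learned covariate and treatment representations that holds for every bounded baseline, and (ii) lower bounds showing that it requires a propensity class of limited complexity and can require exponentially many black-box regressions.

## References

[1] J. Kaddour, Y. Zhu, Q. Liu, M. J. Kusner, R. Silva. Causal effect inference for structured treatments. *NeurIPS*, 2021.

[2] X. Nie, S. Wager. Quasi-oracle estimation of heterogeneous treatment effects. *Biometrika*, 2021.

[3] D. J. Foster, V. Syrgkanis. Orthogonal statistical learning. *Annals of Statistics*, 2023.

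[4] X. Su et al. Orthogonal uplift learning with permutation-invariant representations for combinatorial treatments. arXiv:2602.19851, 2026.

[5] Y. Gu. Optimal use of a black-box learner in semiparametric estimation. arXiv:2607.21541, 2026.

[6] Y. Gu, Q. Yin, T. Cai, J. Fan. Optimally taming biases in black-box models for efficient semiparametric estimation. arXiv:2606.06368, 2026.

[7] J. Bradic, J. Fan, Y. Zhu. Testability of high-dimensional linear models with nonsparse structures. *Annals of Statistics*, 2022.

[8] Y. Wang, R. D. Shah. Debiased inverse propensity score weighting for estimation of average treatment effects with high-dimensional confounders. *Annals of Statistics*, 2024.

[9] P. M. Robinson. Root-N-consistent semiparametric regression. *Econometrica*, 1988.

[10] N. Golowich, A. Rakhlin, O. Shamir. Size-independent sample complexity of neural networks. *COLT*, 2018.

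[11] Y. Zhang, D. Kong, S. Yang. Towards R-learner with continuous treatments. arXiv:2208.00872, 2022.

[12] E. H. Kennedy, S. Balakrishnan, J. M. Robins, L. Wasserman. Minimax rates for heterogeneous causal effect estimation. *Annals of Statistics*, 2024.

[13] S.-J. Kim. Structure-adaptive estimation of heterogeneous treatment effects with kernel methods. arXiv:2602.18958, 2026.

[14] S. van de Geer, A. Muro. Penalized least squares estimation in the additive model with different smoothness for the components. *Journal of Statistical Planning and Inference*, 2015.

[15] Ú. Hébert-Johnson, M. P. Kim, O. Reingold, G. N. Rothblum. Multicalibration: Calibration for the (computationally-identifiable) masses. *ICML*, 2018.

[16] J. Robins, E. Tchetgen Tchetgen, L. Li, A. van der Vaart. Semiparametric minimax rates. *Electronic Journal of Statistics*, 2009.

[17] S. Balakrishnan, E. H. Kennedy, L. Wasserman. The fundamental limits of structure-agnostic functional estimation. arXiv:2305.04116, 2023.

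[18] J. Jin, L. Mackey, V. Syrgkanis. It's hard to be normal: The impact of noise on structure-agnostic estimation. *NeurIPS*, 2025.

[19] M. Kearns. Efficient noise-tolerant learning from statistical queries. *Journal of the ACM*, 1998.

[20] Y. Yang, A. Barron. Information-theoretic determination of minimax rates of convergence. *Annals of Statistics*, 1999.

[21] S. Boucheron, G. Lugosi, P. Massart. *Concentration Inequalities*. Oxford University Press, 2013.

[22] P. L. Bartlett, O. Bousquet, S. Mendelson. Local Rademacher complexities. *Annals of Statistics*, 2005.

[23] M. Ledoux, M. Talagrand. *Probability in Banach Spaces*. Springer, 1991.

[24] S. Mendelson, R. Vershynin. Entropy and the combinatorial dimension. *Inventiones Mathematicae*, 2003.

## A Other Related Work

**Plug-in estimators.** Zhang et al. [11] extend the R-learner to continuous treatments, using fixed spline bases and $n^{-1/4}$ conditions on both nuisances. Kennedy et al. [12] obtain sharp CATE rates for binary treatments under Hölder smoothness. There, too, a smooth propensity can compensate for a rough baseline, through an estimator built on local polynomials.

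**Structured baselines.** Kim [13] avoids propensity estimation by placing the outcome functions in a reproducing kernel Hilbert space. Van de Geer and Muro [14] obtain separate rates for the components of an additive model when both are smooth. We leave the baseline unrestricted.

**Proof techniques.** The updates in Stage 1 and their potential argument follow multiaccuracy boosting [15]. Proposition 4 uses the classical relation between entropy and minimax risk [20]. Our lower bounds use random-sign mixtures as in [16]. Theorem 6 combines the structure-agnostic viewpoint of [17, 18] with the Fourier argument for the statistical-query hardness of parities [19].

## B Quasi-oracle rates for the Calibrated Robinson Decomposition

### B.1 Preliminaries

Let $z=\log(24N^2/\eta)$, so that $z/n\le\delta^2$. We use three standard tools.

**Bernstein's inequality** [21, Theorem 2.10]. Let $W_i$ be independent, with $|W_i|\le M$ and $n^{-1}\sum_i\mathbb EW_i^2\le V^2$. With probability at least $1-2e^{-z}$, their average satisfies
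$$|\bar W-\mathbb E\bar W|\le2V\delta+M\delta^2. \tag{5}$$
If the $W_i$ are identically distributed and nonnegative, we may take $V^2=M\,\mathbb EW$. This gives
$$\tfrac12\mathbb EW-3M\delta^2\le\bar W\le\tfrac32\mathbb EW+3M\delta^2. \tag{6}$$

**Talagrand's inequality** [22, Theorem 2.1]. Suppose all $\psi\in\Psi$ satisfy $|\psi|\le M$ and $\|\psi\|\le V$. For either sample, with probability at least $1-e^{-z}$,
$$\sup_{\psi\in\Psi}|\mathbb P_j\psi-\mathbb E\psi|\le4\operatorname{Rad}(\Psi)+2V\delta+3M\delta^2 .$$

**Contraction** [23, Theorems 4.4 and 4.12]. Multiplying a class by a fixed function bounded by $M$ multiplies $\operatorname{Rad}$ by at most $M$. Composing it with $L$-Lipschitz maps that vanish at zero multiplies $\operatorname{Rad}$ by at most $2L$. The maps may depend on the data point.

The last two tools and Assumption 3 give the following bounds. For a fixed function $w(X,T,Y)$ with $|w|\le4$, each holds with probability at least $1-e^{-z}$:
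$$\sup_{e\in\mathcal E_\Delta}|\mathbb P_j[we]-\mathbb E[we]|\le16\nu\|\Delta\|+8K\delta\|\Delta\|+12K\delta^2\le24K\delta(\|\Delta\|+\delta), \tag{7}$$
$$\sup_{e\in\mathcal E_\Delta}\mathbb P_2e^2\le K^2\|\Delta\|^2+16K\nu\|\Delta\|+2K^2\delta\|\Delta\|+3K^2\delta^2\le9K^2(\|\Delta\|+\delta)^2. \tag{8}$$

### B.2 Problem set-up and proof strategy

We construct one event on which concentration holds for all pairs $(f,f')\in\mathcal F^2$. On that event the analysis is deterministic, so it applies to iterates that depend on the data. We assume $b\le1$, as the hypothesis of Theorem 1 allows.

For $f\in\mathcal F$, let $\hat q_f$ be the output of Stage 1, and let $\rho_f=q_f-\hat q_f$ on the points of $\mathcal D_2$. For a pair $(f,f')$, define
$$\Delta=f'-f,\qquad D=f'-f_\circ,\qquad \xi_{f'}=Y-m-\tilde f',\qquad v_\Delta=e_\Delta-P\Delta .$$
Then $|q_f|\le2$ and $|v_\Delta|\le3K$, while $\rho_f$, $\xi_{f'}$ and $\tilde D$ are bounded by $4$. Also $\mathbb E[\xi_{f'}\mid X]=0$.

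Split $v_\Delta=v^-_\Delta+v^+_\Delta$, where
$$v_\Delta^-=v_\Delta\,\mathbf 1\{|v_\Delta|\le b\|\Delta\|/\delta\}.$$

Let $\Omega$ be the event that, for every pair:

- (7) holds on $\mathcal D_1$ with $w=Y-f$, and on $\mathcal D_2$ with $w=q_f$ and $w=\xi_{f'}$;
- (8) holds;
- (6) holds on $\mathcal D_1$ for $\Delta^2$, and on $\mathcal D_2$ for $q_f^2$, $\tilde D^2$, $P(\tilde D^2)$, $v_\Delta^2$, $(v^-_\Delta)^2$ and $|v^+_\Delta|$;
- (5) holds on $\mathcal D_2$ for $\xi_{f'}P\Delta$, $\xi_{f_\circ}\tilde D$ and $\rho_f\tilde D$.

For $\rho_f\tilde D$ we apply (5) conditionally on $\mathcal D_1$ and the covariates in $\mathcal D_2$. This conditioning fixes $\rho_f$. The summands are then independent and centered, and we may take $M=16$ and $V^2=16\,\mathbb P_2[P(\tilde D^2)]$.

The failure probabilities sum to at most $(4+14+6)N^2e^{-z}=\eta$. We work on $\Omega$ for the rest of this appendix.

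### B.3 The calibration stage

**Lemma 7.** *For every $f$, Stage 1 ends with no violated constraint after fewer than $n$ updates. Moreover, $\mathbb P_2\rho_f^2\le\mathbb P_2q_f^2$, and for all $\Delta=f'-f$ and $e\in\mathcal E_\Delta$,*
$$|\mathbb P_2[\rho_fe]|\le CK\delta(\|\Delta\|+\delta).$$

*Proof.* Applying (6) to $\Delta^2\le4$ gives
$$50K\delta(\|\Delta\|+\delta)\le\lambda_\Delta\le1500K\delta(\|\Delta\|+\delta).$$
Since $\mathbb E[q_fe]=\mathbb E[(Y-f)e]$, two applications of (7) give $|G(q_f,e)|\le\lambda_\Delta$. Hence $q_f$ lies in every slab. It also lies in $[-2,2]^n$.

In the norm of $\mathbb P_2$, a projection moves $q$ by at least $\lambda_\Delta/(\mathbb P_2e^2)^{1/2}$, which is at least $16\delta$ by (8). The Pythagorean inequality for convex projections shows that $\mathbb P_2(q-q_f)^2$ decreases by at least $256\delta^2$. Clipping does not increase it. Its initial value is $\mathbb P_2q_f^2\le4$, and $\delta^2\ge1/n$. This proves the first two claims.

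At termination,
$$|\mathbb P_2[\rho_fe]|=|G(q_f,e)-G(\hat q_f,e)|\le3\lambda_\Delta .\qquad\square$$

**Lemma 8.** *For every pair $(f,f')$ and every $e\in\mathcal E_\Delta$,*
$$\big|\mathbb P_2[(\xi_{f'}+\rho_f)(e-P\Delta)]\big|\le CK\delta(\|\Delta\|+\delta)+Cb\,\|q_f\|\,\|\Delta\| .$$

*Proof.* The variables $\xi_{f'}e$ and $\xi_{f'}P\Delta$ are centered. By (7) and (5), their averages are at most $CK\delta(\|\Delta\|+\delta)$ in absolute value.

For the terms containing $\rho_f$, write $e-P\Delta=e-e_\Delta+v_\Delta$. Lemma 7 handles $e$ and $e_\Delta$. If $b\|\Delta\|=0$, then $v_\Delta=0$ almost surely and we are done. Otherwise,
$$\mathbb E|v_\Delta^+|\le\frac{\delta\|v_\Delta\|^2}{b\|\Delta\|}\le b\delta\|\Delta\|,$$
and (6) gives
$$\mathbb P_2(v_\Delta^-)^2\le5b^2\|\Delta\|^2,\qquad \mathbb P_2|v_\Delta^+|\le\tfrac32b\delta\|\Delta\|+9K\delta^2 .$$
Lemma 7 and (6) also give $(\mathbb P_2\rho_f^2)^{1/2}\le C(\|q_f\|+\delta)$. Use Cauchy–Schwarz on $v_\Delta^-$ and the bound $|\rho_f|\le4$ on $v_\Delta^+$:
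$$|\mathbb P_2[\rho_fv_\Delta]|\le Cb\|\Delta\|(\|q_f\|+\delta)+CK\delta^2 .$$
Since $b\le1\le K$, the claim follows. $\square$

### B.4 One round of the algorithm

Put $\gamma=\zeta+K\delta+ab$.

**Lemma 9.** *Suppose a round maps $f$ to $f'$. Let $r=\|f-f_\circ\|$, $D=f'-f_\circ$ and $r'=\|D\|$. For an absolute constant $C_1\ge1$,*
$$\|\tilde D\|^2\le C_1\big[\gamma^2+(\gamma+br)(r+r')\big]. \tag{9}$$

*Proof.* For any candidate $(f',e)$ in (3), the residual equals
$$Y-\hat q_f-f'+e=(\xi_{f'}+\rho_f)+(e-P\Delta).$$
Compare the selected pair $(f',e)$ with $(f_\circ,e_{\Delta_\circ})$, where $\Delta_\circ=f_\circ-f$. Expand both squares, use $\xi_{f'}=\xi_{f_\circ}-\tilde D$, and drop the nonnegative term $\mathbb P_2(e-P\Delta)^2$. This gives
$$\begin{aligned}\mathbb P_2\tilde D^2\le{}&\delta^2+\mathbb P_2v_{\Delta_\circ}^2+2\,\mathbb P_2[(\xi_{f_\circ}+\rho_f)\tilde D]\\&+2\,\mathbb P_2[(\xi_{f_\circ}+\rho_f)v_{\Delta_\circ}]-2\,\mathbb P_2[(\xi_{f'}+\rho_f)(e-P\Delta)].\end{aligned}$$

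By (6), the left side is at least $\frac12\|\tilde D\|^2-48\delta^2$, and $\mathbb P_2v_{\Delta_\circ}^2\le\frac32b^2r^2+27K^2\delta^2$.

Next, $\xi_{f_\circ}=\varepsilon+\tilde f^*-\tilde f_\circ$, so $\mathbb E[\xi_{f_\circ}\tilde D]\le\zeta r'$. By (5), together with (6) for $P(\tilde D^2)$,
$$\mathbb P_2[(\xi_{f_\circ}+\rho_f)\tilde D]\le\zeta r'+C\delta(r'+\delta).$$

Lemma 8 bounds the last two terms. In applying it, we use $\|\Delta_\circ\|=r$ and $\|\Delta\|\le r+r'$. Also $q_f=q^*+P(f^*-f)$, so
$$b\|q_f\|\le b(a+\zeta+r)\le\gamma+br .$$
Adding these bounds proves (9). $\square$

### B.5 From one round to the regret bound

*Proof of Theorem 1.* Take $c=1/(12C_1)$ and $\bar r=8C_1\gamma/\omega$. We claim that every round satisfies
$$r'\le\max\{r/2,\ \bar r\}.$$
Suppose $r'>r/2$ and $r'>\gamma$, since otherwise the claim holds. Assumption 2 and (9) give
$$\omega r'^2\le C_1\big(4\gamma r'+6br'^2\big)\le4C_1\gamma r'+\tfrac\omega2r'^2 .$$
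Hence $r'\le\bar r$, as claimed.

Since $\|f_0-f_\circ\|\le2$, induction yields $\|f_k-f_\circ\|\le\max\{2^{1-k},\bar r\}$. Adding $\zeta$ proves the first bound.

Now let $k\ge\log_2n$. Because $\bar r\ge8n^{-1/2}$, both $f_{k-1}$ and $f_k$ are within $\bar r$ of $f_\circ$. Since $b\bar r\le\gamma$, inequality (9) gives
$$\|\tilde f_k-\tilde f_\circ\|^2\le C_1(\gamma^2+4\gamma\bar r)\le C\gamma^2/\omega .$$
Finally, $R(f_k)\le2\|\tilde f_k-\tilde f_\circ\|^2+2\zeta^2$. $\square$

## C Fixed and Learned Representations

### C.1 Proof of Corollary 2

Let $B$ bound $|Y|$ and write $e=\mathbb E[\beta(T)\mid X]$. Project $\hat m$ onto $[-B,B]$ and $\hat e^h$ onto the closed convex hull of $\beta(\mathcal T)$. Neither projection increases the error. Condition on the resulting estimates $\hat m,\hat e$.

The set $\{\Theta:\sup_{x,t}|\alpha(x)^\top\Theta\beta(t)|\le B\}$ is compact, because the products $\alpha_i\beta_j$ are linearly independent. It contains $\Theta^*$, because the features have full support. Take a $1/n$-net of this set, and use the outcome $Y-\hat m$ and the effects
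$$f_\Theta=\alpha^\top\Theta(\beta-\hat e).$$
Regret is unchanged by these substitutions. After rescaling by a constant, Assumption 1 holds with $\zeta=O(1/n)$ and $\log N=O(\log n)$. The new baseline is $m-\hat m-\alpha^\top\Theta^*(e-\hat e)$, so $a=O_P(a_m+a_e)$.

Suppose $\|\alpha^\top\Theta(\beta-e)\|=0$. By positivity, for almost every $x$ the variable $\alpha(x)^\top\Theta\beta(T)$ is constant under the marginal law of $T$. Full support then implies $\alpha(x)^\top\Theta w=0$ for all $x$ and all $w$ in the span $\mathcal W$ of the differences $\beta(t)-\beta(t')$. Comparing seminorms on a finite-dimensional space, we obtain
$$\sup_x\sup_{w\in\mathcal W,\,|w|\le1}|\alpha(x)^\top\Theta w|\le L\,\|\alpha^\top\Theta(\beta-e)\|\qquad\text{for all }\Theta,$$
with $L$ independent of $n$.

Since $e-\hat e$ takes values in $\mathcal W$, every difference satisfies $\|P\Delta\|\le b\|\Delta\|$ with $b=L\|\hat e-e\|=O_P(a_e)$. Thus Assumption 3 holds with $\mathcal E_\Delta=\{0\}$, $K=1$ and $\nu=0$. With probability tending to one, Assumption 2 holds with $\omega=1/2$, and $b\le c/2$. Apply Theorem 1 with $\eta=1/n$. $\square$

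### C.2 Proof of Theorem 3

Write $\Delta=u^\top\phi$ as in (4). Orthonormality gives $|u(x)|^2=\int\Delta(x,t)^2\mu(dt)\le4$. Unit linear combinations of $\phi$ belong to $\mathcal V$. Applying Assumption 4 to a countable dense set of them gives
$$\|\tilde\Delta\|^2\ge\omega_0\,\mathbb E|u(X)|^2,\qquad |P\Delta|\le K_0|u|\quad\text{almost surely}.$$
Since $\|\Delta\|^2=\|\tilde\Delta\|^2+\|P\Delta\|^2$, Assumption 2 holds with $\omega=\omega_0/(\omega_0+K_0^2)$.

Every $e\in\mathcal E_\Delta$ satisfies $|e|\le K_0|u|$, which gives part 1 of Assumption 3. The function $P\Delta=\sum_ju_je^{\phi_j}$ is unaffected by the clipping, so part 3 holds with $b=0$.

For part 2, we use contraction, the definition of $J_n$, Jensen's inequality and Cauchy–Schwarz:
$$\operatorname{Rad}(\mathcal E_\Delta)\le\frac{2J_n}{n}\sum_j\mathbb E\Big(\sum_iu_j(X_i)^2\Big)^{1/2}\le\frac{2J_n}{\sqrt n}\sum_j\|u_j\|\le2J_n\sqrt{\frac{2d}{n\omega_0}}\;\|\Delta\| .$$
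Theorem 1 now gives the result. $\square$

### C.3 Proof of Proposition 4

Rescale so that $K_0=1$. Decreasing $\kappa$ if necessary, assume $\kappa<1/2$, and set $\theta=1/\kappa-2>0$.

Let $H(s)$ be the supremum, over finitely supported laws $Q$, of the log covering number of $\mathcal M$ at radius $s$ in $L_2(Q)$. Apply Dudley's chaining bound with $Q=\sum_iw_i^2\delta_{x_i}$, stopping at scale $s_0$ and bounding the remainder by Cauchy–Schwarz. For every $s_0\in(0,1)$, this gives
$$J_n\le C_2\Big(1+s_0\sqrt n+\int_{s_0}^1\sqrt{H(s)}\,ds\Big), \tag{10}$$
where $C_2\ge1$ is absolute.

Fix $Q$ and $s\le1$. Consider $M$ members of $\mathcal M$ that lie in a ball of radius $2s$ and are pairwise more than $s$ apart. For responses in $\{\pm2\}$, the Kullback–Leibler divergence between two of the corresponding laws is at most $\|e-e'\|_Q^2/3\le6s^2$.

With $n_s=\lceil(16A/s^2)^{1/(2\kappa)}\rceil$ observations, Markov's inequality shows that the assumed estimator identifies the correct member with probability at least $3/4$. Fano's inequality gives
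$$\tfrac34\log M\le6n_ss^2+\log2=O(s^{-\theta}).$$
So the part of $\mathcal M$ in any ball of radius $2s$ is covered by $\exp(O(s^{-\theta}))$ balls of radius $s$. Multiplying over dyadic radii yields $H(s)=O(s^{-\theta})$.

If $\kappa\ge1/4$, then $\theta\le2$, and we take $s_0=n^{-1/2}$ in (10). Otherwise we take $s_0=n^{-1/\theta}$. These choices give the three stated bounds. $\square$

## D Proofs of the Lower Bounds

### D.1 Proof of Theorem 5

**Finding a cube.** Let $V(s)$ be the supremum of the sizes $k$ of sets of points on which the restriction of $\mathcal M$ contains $[-s,s]^k$. Mendelson and Vershynin [24, Theorem 1] bound the entropy at scale $s$ of a class bounded by one by $C\log(2/s)$ times its shattering dimension at scale $cs$.

For a convex symmetric class, a shattered set carries a centered cube. Indeed, half-differences of functions with opposite sign patterns realize every pattern with a margin around zero, and their convex hull contains the cube. Hence
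$$H(s)\le C\,V(cs)\log(2/s),$$
and we may take $c\le1/4$.

Use (10) with $s_0=J_n/(4C_2\sqrt n)$. This lies in $[n^{-1/2},1/4]$ by the hypothesis and the bound $J_n\le\sqrt n$. The integral must then account for at least half of $J_n$. It follows that there are $s\le1/4$ and points $x_0,\dots,x_k$ carrying the cube $[-s,s]^{k+1}$, with
$$s\ge\frac{cJ_n}{\sqrt n},\qquad s\sqrt k\ge\frac{cJ_n}{\log^{3/2}n}. \tag{11}$$
The hypothesis on $J_n$ ensures that the cube has at least two coordinates, so setting $x_0$ aside changes only the constant.

**Construction.** Let $\pi=\min\{1,\sqrt k/(16ns)\}$. Give mass $1-\pi$ to $x_0$ and mass $\pi/k$ to each other point. Let $T,Y\in\{\pm1\}$, let $\mu$ be uniform, and set
$$f_\pm(x,t)=\pm\tfrac s2\,t\,\mathbf 1\{x\ne x_0\}.$$
At $x_0$, let $T$ and $Y$ be independent fair signs. For signs $U_1,\dots,U_k$, define
$$\mathbb E[T\mid x_j]=sU_j,\qquad \mathbb E[Y\mid x_j,t]=\pm\tfrac12(st-U_j).$$
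These laws have effects $f_\pm$ and satisfy Assumptions 1 and 4, with $\omega_0=15/16$. At $x_j$, the density of $(T,Y)$ relative to the uniform law is
$$1+U_j\Big(st\mp\frac{1-s^2}{2}\,y\Big).$$

**Indistinguishability.** Draw the $U_j$ independently and uniformly, and condition on all $2n$ covariates. The two mixtures factor over the points $x_j$. They agree at $x_0$ and at every point observed at most once.

At the remaining points, replace $U_j$ by $-U_j$ in the second mixture, which leaves that mixture unchanged. The two densities now differ by $2s$ in absolute value, and both are at least $1/4$. Their divergence is therefore at most $16s^2$ per observation.

The expected number of observations that share a point $x_j$, $j\ge1$, with another observation is at most $4n^2\pi^2/k$. By convexity, the divergence between the mixtures is at most $64s^2n^2\pi^2/k\le1/4$. Their total variation distance is below $1/2$ by Pinsker's inequality.

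In the seminorm $(\mathbb E\operatorname{Var}_\mu f(X,\cdot))^{1/2}$, the effects $f_\pm$ are at distance $s\sqrt\pi$. Regret is at least $15/16$ times the squared error in this seminorm. Le Cam's two-point argument shows that, under some law in the construction, with probability at least $1/4$,
$$R(\hat f)\ge\frac{15}{64}\,\pi s^2=\frac{15}{64}\min\Big\{s^2,\ \frac{s\sqrt k}{16n}\Big\}.$$
Substituting (11) completes the proof. $\square$

### D.2 Proof of Theorem 6

**Construction.** Divide $[0,1]$ into equal intervals, so many that two sampled covariates share an interval with probability at most $1/10$. Let $U(x)$ be an independent fair sign on each interval, and draw $S$ uniformly. Set
$$p(t\mid x)=1+\tfrac12U(x)\chi_S(t),\qquad \mathbb E[Y\mid x,t]=\tfrac a2\chi_S(t)-aU(x).$$
All normalized, centered treatment features have propensity features in $\{rU:|r|\le1/2\}$, a class with $J_n\le1/2$.

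The conditional density of $(T,Y)$ relative to the uniform law is
$$1+U(x)\big(\tfrac12\chi_S(t)-\tfrac34ay\big).$$
Its average over $U$ is one. Hence the joint law of $S$ and the data is within total variation $1/10$ of a law under which they are independent.

**The routine.** Given a label $\phi$, let $\phi_0(x)$, $A_S(x)$ and $B(x)$ be the uniform averages over $(t,y)$ of $\phi$, $\phi\chi_S$ and $\phi y$. Then
$$\mathbb E[\phi\mid X]-\phi_0=U\big(\tfrac12A_S-\tfrac34aB\big).$$
The routine returns $\phi_0$ whenever this answer has error at most $a$. Otherwise it returns the exact regression function.

Bessel's inequality gives $\|B\|\le1$ and $\sum_S\|A_S\|^2\le1$. So the routine returns $\phi_0$ unless $\|A_S\|>a/2$, which happens for at most $4/a^2$ sets $S$.

**Indistinguishability.** Run the algorithm with every call answered by $\phi_0$, and call its output $\hat f_0$. This run depends only on the data and the algorithm's internal randomness. It coincides with the real run unless $S$ belongs to a set of size at most
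$$\frac{a^2N}{16}\cdot\frac4{a^2}=\frac N4 ,$$
and this set is determined by the same run.

In the seminorm $(\mathbb E\operatorname{Var}_\mu f(X,\cdot))^{1/2}$, distinct members of $\mathcal F$ are at distance $a/\sqrt2$. Thus at most one of them is at distance less than $a/\sqrt8$ from $\hat f_0$. For every other $S$, the bound $p\ge1/2$ gives $R(\hat f_0)\ge a^2/16$, whatever $U$ is.

Since $N\ge7$, the real output has regret at least $a^2/16$ with probability at least
$$1-\tfrac14-\tfrac17-\tfrac1{10}>\tfrac12 .$$
This probability is an average over $(S,U)$, so the bound holds for some fixed choice of them. $\square$
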